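\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dWas}{\mathrm W_2}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Misspecified and shallow covariance kernels]{Dimension-free error bounds for misspecified and shallow covariance kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian random fields are often used with a covariance kernel whose parameters are unknown or random. We bound the error that arises when kriging weights or a Karhunen--Lo\`eve basis are computed once, from a reference kernel, and are then applied to a field with another covariance. The reference may be any scale mixture of Gaussian kernels. Our main result is a trace inequality between the two covariance matrices that holds on every finite point set in every dimension. For a stationary field its constant is an explicit integral, which is finite if the reference puts enough variance on short length scales. The constant is one for two Gaussian correlation kernels, or two Mat\'ern correlation kernels of equal smoothness, if the reference has the shorter correlation length. There, comparison in the L\"owner order loses a factor exponential in the dimension. The inequality bounds the mean squared error of misspecified kriging, on any nonadaptive design, through the trace and the spectral norm of the reference posterior covariance. For these two kernel families, with the correlation length bounded from below, $4r$ points and one parameter-independent interpolation matrix give, for all parameters at once, a squared Wasserstein error of at most $12$ times the rank-$r$ Karhunen--Lo\`eve error at the shortest length. Neither the kriging bound nor the integral for pairs of Gaussian mixtures can be improved by a constant factor.
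\end{abstract}

\maketitle

\section{Introduction}

Hierarchical models leave open quantities that a simpler model would fix in advance. In spatial statistics and uncertainty quantification the usual instance has two layers. A parameter $\theta$, such as a correlation length, is drawn from a measure $\mu'$, and then a centered Gaussian field is drawn whose covariance kernel depends on $\theta$. At $n$ points of $\R^d$ this \emph{shallow Gaussian process} has the law
\[
 \mu=\int \mathrm N(0,C(\theta))\,\mu'(\mathrm d\theta),
\]
where $C(\theta)$ is symmetric positive semidefinite (SPSD). The flexibility is expensive, because every new $\theta$ brings a new dense matrix.

Kressner, Latz, Massei and Ullmann \cite{KLMU} reduce this cost by a parameter-dependent \emph{adaptive cross approximation} (ACA). Their method selects one index set for all parameters and recomputes the interpolation weights for each $\theta$. It needs an affine expansion of $C(\theta)$, and it checks the Wasserstein error on a finite set of parameters. In their experiments with Gaussian kernels, the search over this set always returns the smallest correlation length. Other methods share sketches, pivots or block structures across parameters \cite{KL,PN,KCRS}. One can go further and freeze the approximation space, as is done with reference Karhunen--Lo\`eve (KL) bases \cite{Sraj} and reduced bases \cite{LEU}, or even the interpolation weights. One then has to know how a computation made for one covariance behaves under another.

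This is the problem of \emph{kriging with a misspecified covariance}. The theory of Stein \cite{Stein} and of Kirchner and Bolin \cite{KB} determines when the wrong predictor is asymptotically optimal as the points fill a fixed domain. Error bounds for finitely many points \cite{WTW,TW,Teck,SAY} are stated in terms of fill distances, with constants that depend on the dimension, the domain and the parameters. On arbitrary point sets, the classical tool \cite{Cleveland,Stein} is an inequality $A\preceq\gamma B$ in the L\"owner order between the true covariance matrix $A$ and the reference matrix $B$. The best $\gamma$ valid on all point sets is the supremum of the ratio of the spectral densities. For Gaussian or Mat\'ern kernels that differ only in their correlation lengths $\theta_A>\theta_B$, it equals $(\theta_A/\theta_B)^d$. This is $200$ for the planar example in \cite{KLMU}, and it exceeds $10^{11}$ for the same lengths in dimension ten.

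The main contribution of this article is a comparison principle that is free of this loss. Let the reference kernel be a \emph{Gaussian mixture},
\begin{equation}\label{eq:ref}
 b(x,y)=\int_{[0,\infty)}e^{-t\norm{x-y}_2^2}\,\beta(\mathrm dt),
 \qquad F(s):=\beta([s,\infty)),
\end{equation}
with a finite measure $\beta\ne0$. Thus $F(s)$ is the variance that $b$ assigns to length scales of at most $s^{-1/2}$. Let the true kernel be any continuous isotropic covariance kernel on $\R^d$, with spectral measure $\varrho$. We prove that, on every finite point set and for every positive diagonal matrix $D$,
\begin{equation}\label{eq:main}
 \trace\big((B+D)^{-1}A\big)\le\Lambda\,\trace\big((B+D)^{-1}B\big)
\end{equation}
holds with $\Lambda=3\int F(\norm\omega_2^2/d)^{-1}\varrho(\mathrm d\omega)$, whenever this integral is finite. There are corresponding formulas for anisotropic and for general stationary kernels. For the Gaussian and Mat\'ern pairs above, \eqref{eq:main} holds with $\Lambda=1$.

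Inequality \eqref{eq:main} is much weaker than $A\preceq\Lambda B$, but it is strong enough to control prediction. Suppose that the field is observed at $k$ points, chosen independently of the field, and predicted at other points with the kriging weights of $b$. If $R$ is the posterior covariance matrix that the reference model reports, then the true mean squared error, summed over the prediction points, is at most
\begin{equation}\label{eq:krig-intro}
 \Lambda\Big(\sqrt{\trace R}+\sqrt{k\norm R_2}\Big)^2 .
\end{equation}
To our knowledge, this is the first bound for kriging with too short a correlation length that is uniform in the design, the dimension and the ratio of the lengths. We also obtain the following results.
\begin{itemize}
\item In regression with known noise level, the error at the design points is at most $1+\Lambda$ times the reported error. For independent inputs from any distribution, a similar bound holds at a new input, with a factor that also depends on the noise level.
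\item If $B$ is positive definite and $r<n/4$, then $4r$ indices and a single interpolation matrix approximate every $\mathrm N(0,A)$ with squared Wasserstein error at most $12\Lambda$ times the rank-$r$ KL error of $B$. For the Gaussian and Mat\'ern families above, this is optimal in the worst case over the family, up to the constants $4$ and $12$.
\item For these families, parameter-dependent ACA with the exact kernel reduces, up to ties, to ordinary ACA at the smallest correlation length. This proves the observation made in \cite{KLMU}.
\item For two Gaussian mixtures with unit variance, a dimension-free constant in \eqref{eq:main} requires the tail of the true mixing measure to be $\mathcal O(F)$. This is not sufficient, whereas $\mathcal O(F^{1+\varepsilon})$ is.
\end{itemize}

The sections proceed from matrices to kernels. Section~\ref{sec:error} contains the matrix inequality behind \eqref{eq:main} and the error bounds that follow from it. Section~\ref{sec:lowrank} applies them to low-rank approximation. In Section~\ref{sec:kernels} we bound $\Lambda$ for isotropic and stationary kernels. Section~\ref{sec:sharp} shows that the bounds are sharp, and Section~\ref{sec:concl} lists what remains open.

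\section{Error analysis}\label{sec:error}

Throughout, $A,B\in\R^{n\times n}$ are SPSD and $B\neq0$. We write $\circ$ for the entrywise product. A \emph{correlation matrix} is an SPSD matrix with unit diagonal.

\begin{definition}
The \emph{comparison constant} $\Lambda(A,B)\in[0,\infty]$ is the smallest $\Lambda$ for which \eqref{eq:main} holds for all diagonal matrices $D$ with positive diagonal entries.
\end{definition}

The map $A\mapsto\Lambda(A,B)$ is a supremum of positive linear functionals. It is therefore monotone, positively homogeneous and measurable, and
\begin{equation}\label{eq:sub}
 \Lambda\Big(\int A_u\,\alpha(\mathrm du),B\Big)\le\int\Lambda(A_u,B)\,\alpha(\mathrm du).
\end{equation}
Moreover, $\Lambda(A,B)\le1$ is equivalent to
\begin{equation}\label{eq:one}
 \trace\big((B+D)^{-1}(A+D)\big)\le n\qquad\text{for all positive diagonal }D.
\end{equation}
If $\Lambda(A,B)$ is finite, then \eqref{eq:main} extends by continuity to every diagonal $D\succeq0$ for which $B+D$ is invertible.

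\subsection{A trace inequality}

All our upper bounds on $\Lambda$ come from the next lemma.

\begin{lemma}\label{lem:key}
If $A\circ S\circ S\preceq B$ for a correlation matrix $S$, then $\Lambda(A,B)\le1$.
\end{lemma}

\begin{proof}
Let $H:=A\circ S+D=(A+D)\circ S$. By Schur's product theorem,
\[
 \begin{pmatrix}H&\Id\\ \Id&H^{-1}\end{pmatrix}\circ
 \begin{pmatrix}S&S\\ S&S\end{pmatrix}
 =\begin{pmatrix}H\circ S&\Id\\ \Id&H^{-1}\circ S\end{pmatrix}
\]
is SPSD. Its Schur complement gives the well-known inequality $(H\circ S)^{-1}\preceq H^{-1}\circ S$; see \cite{Ando}. Since $H\circ S\preceq B+D$, we obtain $(B+D)^{-1}\preceq H^{-1}\circ S$. Under the trace, the factor $S$ can be moved from one symmetric matrix to the other:
\[
 \trace\big((B+D)^{-1}(A+D)\big)\le\trace\big((H^{-1}\circ S)(A+D)\big)
 =\trace\big(H^{-1}((A+D)\circ S)\big)=n.
\]
This is \eqref{eq:one}.
\end{proof}

\begin{remark}
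For $A=\one\one^T$ and $D\to0$, the lemma reduces to the inequality $S\circ S\succeq\one\one^T/n$ of Vyb\'iral \cite{Vybiral}. For stationary kernels, multiplication by $S$ averages over frequency shifts. Averaging over shifts also underlies the univariate inequalities for exponential sums in \cite{BE,EMM}.
\end{remark}

The reference matrix may also be a mixture.

\begin{lemma}\label{lem:mix}
Let $\beta'$ be a measure of total mass $p\in(0,\infty)$, and let $B\succeq\int B_t\,\beta'(\mathrm dt)$. If $\Lambda(A,B_t)\le1$ for $\beta'$-almost all $t$, then $\Lambda(A,B)\le1/p$.
\end{lemma}

\begin{proof}
Matrix inversion is decreasing and convex in the L\"owner order. Hence
\[
 (B+pD)^{-1}\preceq p^{-2}\int(B_t+D)^{-1}\beta'(\mathrm dt).
\]
Taking the trace against $pA+pD$ and using \eqref{eq:one} for each $B_t$ gives $\trace((B+pD)^{-1}(pA+pD))\le n$. Thus $\Lambda(pA,B)\le1$.
\end{proof}

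\subsection{The fixed-parameter case}

Let $X$ be a random vector with $\E XX^T=A$. It need not be Gaussian. We split $\{1,\dots,n\}$ into two fixed nonempty sets $I$ and $J$ and observe $Y=X(I)+\xi$. The noise $\xi$ is centered, independent of $X$, and has covariance $\sigma^2\Id$ with $\sigma\ge0$. Assuming that $B(I,I)+\sigma^2\Id$ is invertible, we set
\begin{gather*}
 W:=(B(I,I)+\sigma^2\Id)^{-1}B(I,J),\qquad R:=B(J,J)-B(J,I)W,\\
 k_\sigma:=\trace\big((B(I,I)+\sigma^2\Id)^{-1}B(I,I)\big)\le|I|.
\end{gather*}
Under the reference model, $W^TY$ is the kriging predictor of $X(J)$, and $R$ is its error covariance.

\begin{theorem}\label{thm:krig}
Let $\Lambda:=\Lambda(A,B)<\infty$. Then
\[
 \E\norm{X(J)-W^TY}_2^2\le
 \Lambda\Big(\sqrt{\trace R}+\sqrt{k_\sigma\norm R_2}\Big)^2+\sigma^2\norm W_F^2,
\]
and the last term is at most $\trace R$.
\end{theorem}

\begin{proof}
Order the indices so that $I$ comes first, and let $E:=[-W^T,\ \Id]$. The mean squared error equals $\trace(EAE^T)+\sigma^2\norm W_F^2$. Expanding the product gives
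\begin{equation}\label{eq:R}
 EBE^T+\sigma^2W^TW=R,
\end{equation}
which proves the last claim.

Let $\lambda>0$, and let $D$ have the diagonal entries $\sigma^2$ on $I$ and $\lambda$ on $J$. Block inversion yields
\begin{equation}\label{eq:block}
 (B+D)^{-1}=\begin{pmatrix}(B(I,I)+\sigma^2\Id)^{-1}&0\\0&0\end{pmatrix}
 +E^T(R+\lambda\Id)^{-1}E .
\end{equation}
Both summands are SPSD. Together with \eqref{eq:R}, this shows
\[
 \trace\big((B+D)^{-1}A\big)\ge\frac{\trace(EAE^T)}{\norm R_2+\lambda},
 \qquad
 \trace\big((B+D)^{-1}B\big)\le k_\sigma+\frac{\trace R}{\lambda}.
\]
By \eqref{eq:main}, $\trace(EAE^T)\le\Lambda(\norm R_2+\lambda)(k_\sigma+\lambda^{-1}\trace R)$. The infimum over $\lambda$ is the first term of the claimed bound.
\end{proof}

The term $k_\sigma\norm R_2$ cannot be dropped; see Example~\ref{ex:star}. It disappears in two standard regression problems.

\begin{corollary}\label{cor:reg}
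Let $\sigma>0$ and $\Lambda:=\Lambda(A,B)<\infty$. Suppose that $Y=X+\xi$ is observed at all $n$ indices, and let $H:=B+\sigma^2\Id$.
\begin{itemize}
\item[(i)] We have $\E\norm{X-BH^{-1}Y}_2^2\le(1+\Lambda)v$, where $v:=\sigma^2\trace(H^{-1}B)$ is the value of this error for $A=B$.
\item[(ii)] Let $e_i$ be the mean squared error of the reference predictor of $X_i$ from the other $n-1$ observations, and let $v_i$ be its value for $A=B$. If $B_{ii}\le1$ for all $i$, then
\[
 \sum_{i=1}^ne_i\le\big(1+(1+\sigma^{-2})^2\Lambda\big)\sum_{i=1}^nv_i .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $\sigma^2H^{-2}\preceq H^{-1}$, inequality \eqref{eq:main} gives
\begin{equation}\label{eq:H2}
 \trace(H^{-2}A)\le\sigma^{-2}\Lambda\trace(H^{-1}B).
\end{equation}
The error in (i) is $\sigma^4\trace(H^{-2}A)+\sigma^2\trace(H^{-2}B^2)\le\Lambda v+v$.

For (ii), let $h_i:=(H^{-1})_{ii}$, and use \eqref{eq:block} with $J=\{i\}$ and $\lambda=\sigma^2$. It shows that $1/h_i=v_i+\sigma^2\le1+\sigma^2$ and that $E$ is the $i$th row of $H^{-1}$ divided by $h_i$. By \eqref{eq:R}, the noise contributes at most $v_i$ to $e_i$. Hence
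\[
 \sum_ie_i\le\sum_iv_i+(1+\sigma^2)^2\trace(H^{-2}A).
\]
It remains to use \eqref{eq:H2} and $\trace(H^{-1}B)=\sum_i(1-\sigma^2h_i)=\sum_iv_ih_i\le\sigma^{-2}\sum_iv_i$.
\end{proof}

If $\Lambda(A,B)\le1$ on a class of covariances that contains $B$, then the smoother in (i) is minimax over this class up to a factor of $2$. Indeed, $v$ is the Bayes risk for $X\sim\mathrm N(0,B)$ and Gaussian noise.

Part (ii) concerns learning curves. Let the points be drawn independently from any distribution, independently of the field and the noise, and let $\Lambda$ be a bound valid on all point sets. By exchangeability, as in \cite{MR}, the expected error at a new point is at most $1+(1+\sigma^{-2})^2\Lambda$ times the expected error reported by the reference model, for every sample size.

\subsection{The random-parameter case}

Let $|I|=k$ and let $B(I,I)$ be invertible. We define the interpolation matrix $L:=B(:,I)B(I,I)^{-1}$, the cross approximation $B_I:=LB(I,:)$, and the certificate
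\[
 \eta(I):=\sqrt{\trace(B-B_I)}+\sqrt{k\norm{B-B_I}_2}.
\]
The \emph{frozen approximation} of a shallow Gaussian process samples the field exactly on $I$ and extends it by $L$:
\[
 \widehat C(\theta):=L\,C(\theta)(I,I)\,L^T,\qquad
 \widehat\mu:=\int\mathrm N(0,\widehat C(\theta))\,\mu'(\mathrm d\theta).
\]

\begin{corollary}\label{cor:was}
Let $\theta\mapsto C(\theta)$ be measurable, and let $\Lambda(\theta):=\Lambda(C(\theta),B)$ be finite and $\mu'$-integrable. Then the Wasserstein-$2$ errors satisfy
\[
 \dWas\big(\mathrm N(0,C(\theta)),\mathrm N(0,\widehat C(\theta))\big)^2\le\Lambda(\theta)\,\eta(I)^2,
 \qquad
 \dWas(\mu,\widehat\mu)^2\le\eta(I)^2\int\Lambda(\theta)\,\mu'(\mathrm d\theta).
\]
\end{corollary}

\begin{proof}
For $X\sim\mathrm N(0,C(\theta))$, the pair $(X,LX(I))$ couples the two Gaussian measures. Its components agree on $I$, and Theorem~\ref{thm:krig} with $\sigma=0$ bounds their distance on the complement. Drawing $\theta\sim\mu'$ first gives a coupling of $\mu$ and $\widehat\mu$.
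\end{proof}

Unlike the trace certificate in \cite{KLMU}, this bound does not require $\widehat C(\theta)\preceq C(\theta)$. It also covers the approximation used there. Kriging with the true covariance is the best linear predictor, so $\trace(C(\theta)-C(\theta)_I)\le\Lambda(\theta)\eta(I)^2$ whenever $C(\theta)(I,I)$ is invertible.

\section{Low-rank approximation from one covariance operator}\label{sec:lowrank}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$, and let $\tau_r(B):=\sum_{j>r}\lambda_j$ be the rank-$r$ KL error. It is the smallest mean squared distance of $X\sim\mathrm N(0,B)$ from an $r$-dimensional subspace. No measure supported on such a subspace has a smaller squared Wasserstein distance from $\mathrm N(0,B)$.

\subsection{Choice of the index set}

The certificate $\eta(I)$ calls for pivots that control the trace and the spectral norm of the residual together. Algorithm~\ref{alg:barrier} finds such pivots with the lower barrier of Batson, Spielman and Srivastava \cite{BSS}. That method has been used for column selection and for sampling recovery in \cite{BDM,CD}; we include the short argument needed here.

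\begin{algorithm}
\caption{Barrier pivoting for a positive definite matrix}\label{alg:barrier}
\begin{algorithmic}[1]
\Procedure{barrier}{$B,r$}
\State Set $Q:=B^{-1}$, $\tau:=\tau_r(B)$, $J:=\{1,\dots,n\}$
\For{$j:=1,\dots,4r$}
 \State $V:=\big(Q(J,J)-\frac{j-2r}{2\tau}\Id\big)^{-1}$
 \State Remove from $J$ an index $i$ that maximizes $(V^2)_{ii}/V_{ii}$
\EndFor
\State \Return $I:=\{1,\dots,n\}\setminus J$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pivots}
Let $B$ be positive definite and $1\le r<n/4$. Algorithm~\ref{alg:barrier} returns a set $I$ of $4r$ indices with $\eta(I)^2\le12\,\tau_r(B)$.
\end{theorem}

\begin{proof}
We claim that after $j$ iterations the matrix $Z:=(Q(J,J)-\frac{j-2r}{2\tau}\Id)^{-1}$ is positive definite with $\trace Z\le2\tau$. For $j=0$ its eigenvalues are at most $\min\{\lambda_i,\tau/r\}$, and the claim holds.

Suppose that it holds before an iteration. As $|J|\ge2$, we have $\norm Z_2<2\tau$. Hence $V=(Z^{-1}-\frac1{2\tau}\Id)^{-1}$ is positive definite, and $V-Z=VZ/(2\tau)$. Let $z_i$ and $v_i$ be corresponding eigenvalues of $Z$ and $V$. Both $v_i$ and $v_i/z_i$ increase with $z_i$. Chebyshev's sum inequality with the weights $z_i$ therefore gives $\trace(VZ)\trace V\le\trace(V^2)\trace Z$. Consequently,
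\[
 \trace V-\trace Z\le\frac{\trace(VZ)}{\trace Z}\le\frac{\trace(V^2)}{\trace V}\le\max_i\frac{(V^2)_{ii}}{V_{ii}}.
\]
The next $Z$ is the Schur complement of $V_{ii}$ in $V$. Its trace is $\trace V-(V^2)_{ii}/V_{ii}\le\trace Z$, which proves the claim.

At the end $Q(J,J)\succ(r/\tau)\Id$. The nonzero block of $B-B_I$ is $R=Q(J,J)^{-1}\preceq Z$. Thus $\norm R_2\le\tau/r$ and $\trace R\le2\tau$, and $\eta(I)^2\le(\sqrt2+2)^2\tau\le12\tau$.
\end{proof}

\subsection{Reduced bases}

If the approximation need not be built from point values, the leading eigenvectors of $B$ can be used directly. The next result is an a priori certificate for the reference bases of \cite{Sraj}. It also applies to any reduced basis, as in \cite{LEU}, whose span contains these vectors.

\begin{theorem}\label{thm:basis}
Let $1\le r\le k<n$, and let $P$ be the orthogonal projector onto $k$ leading eigenvectors of $B$. If $\Lambda(A,B)<\infty$, then
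\[
 \dWas\big(\mathrm N(0,A),\mathrm N(0,PAP)\big)^2\le\trace((\Id-P)A)
 \le\Lambda(A,B)\Big(1+\sqrt{\tfrac r{k+1-r}}\Big)^2\tau_r(B).
\]
\end{theorem}

\begin{proof}
The first inequality follows from the coupling $(X,PX)$. For $\lambda>0$,
\[
 \Id-P\preceq(\lambda_{k+1}+\lambda)(B+\lambda\Id)^{-1},\qquad
 \trace\big((B+\lambda\Id)^{-1}B\big)\le r+\tau_r(B)/\lambda.
\]
We insert these bounds into \eqref{eq:main} and minimize over $\lambda$. This gives
\[
 \trace((\Id-P)A)\le\Lambda(A,B)\big(\sqrt{\tau_r(B)}+\sqrt{r\lambda_{k+1}}\big)^2 .
\]
Finally, $(k+1-r)\lambda_{k+1}\le\tau_r(B)$.
\end{proof}

\subsection{Parameter-dependent cross approximation}

If $A$ divides $B$ entrywise and the weights are recomputed for $A$, nothing is lost at all. The following lemma is a known property of Schur complements under entrywise products; see \cite{Ando}.

\begin{lemma}\label{lem:mono}
Let $B=A\circ S$ for a correlation matrix $S$, and let $A(I,I)$ be invertible. Then $(A-A_I)_{ii}\le(B-B_I)_{ii}$ for all $i$.
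\end{lemma}

\begin{proof}
By Schur's theorem $B(I,I)$ is invertible, and $H:=(A-A_I)\circ S$ satisfies $0\preceq H\preceq B$. The rows and columns of $H$ in $I$ vanish. With $E$ and $R$ as in \eqref{eq:R} for $\sigma=0$, we get $R=EBE^T\succeq EHE^T=H(J,J)$. Now compare the diagonals.
\end{proof}

\subsection{Sampling and its complexity}

The frozen approximation can be used with any pivots. With $k$ steps of ordinary ACA on $B$, the offline phase computes $I$, $L$ and $\trace(B-B_I)$ in $\mathcal O(nk^2)$ operations. It needs neither an affine expansion nor a set of test parameters. For comparison, the offline phase in \cite{KLMU} costs $\mathcal O(ns^2k^2+m(sk^4+s^2k^3))$ for $s$ expansion terms and $m$ test parameters.

In the online phase we draw from $\mathrm N(0,C(\theta)(I,I))$ and multiply by $L$. This takes $\mathcal O(k^3+nk)$ operations and only $k^2$ kernel evaluations. The matrix $C(\theta)(I,I)$, which is nearly singular for long correlation lengths, is never inverted. If only a fixed number of linear functionals of the field is needed, their products with $L$ can be precomputed, and the online cost does not depend on $n$.

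\begin{remark}
The bound $\eta(I)^2\le(1+\sqrt k)^2\trace(B-B_I)$ is available at no further cost. Evaluating $\eta(I)$ itself requires one spectral norm. Algorithm~\ref{alg:barrier} works with full matrices and mainly serves the a priori bound. A fast alternative is the recursive sampler of \cite{MM}. With any fixed probability below one, it finds in $\mathcal O(nk^2)$ operations a set of $k=\mathcal O(r\log2r)$ indices with $\norm{B-B_I}_2\le\tau_r(B)/r$. Since $0\preceq B-B_I\preceq B$, this implies $\trace(B-B_I)\le2\tau_r(B)$ and $\eta(I)^2=\mathcal O(\tau_r(B)\log2r)$.
\end{remark}

\section{Isotropic and stationary covariance kernels}\label{sec:kernels}

For covariance kernels $a,b$ on $\R^d$, let $\Lambda(a,b)$ be the supremum of $\Lambda(A,B)$ over their covariance matrices on all finite lists of points. Points may be repeated. We write $G_t$ for the matrix of the kernel $e^{-t\norm{x-y}_2^2}$.

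\subsection{Examples}

By Schoenberg's theorem \cite{Schoenberg}, the Gaussian mixtures \eqref{eq:ref} are exactly the nonzero continuous isotropic kernels that are positive semidefinite in every dimension. We use two of them, with unit variance.

\paragraph{Gaussian covariance} The kernel with correlation length $\theta$ is $\exp(-\norm{x-y}_2^2/(2\theta^2))$.

\paragraph{Mat\'ern covariance} The kernel with correlation length $\theta$ and smoothness $\nu$ is
\begin{equation}\label{eq:matern}
 \mathcal M_\nu\Big(\frac{\sqrt{2\nu}\,\norm{x-y}_2}{\theta}\Big)
 =\E\exp\Big(-\frac{\norm{x-y}_2^2}{2\theta^2U_\nu}\Big),
 \qquad \mathcal M_\nu(z):=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu K_\nu(z),
\end{equation}
where $U_\nu$ is gamma distributed with shape $\nu$ and mean one.

\smallskip
Replacing $x-y$ by $T(x-y)$ with $\norm T_2\le1$ gives an \emph{anisotropic} kernel, all of whose correlation lengths are at least $\theta$. The matrix $T$ may be singular.

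\subsection{Comparison with a Gaussian mixture}

The spectral measure of an isotropic kernel is a mixture of uniform distributions on spheres. These have no density, but after smoothing they are dominated by a Gaussian density, with a constant that does not depend on the dimension.

\begin{lemma}\label{lem:sphere}
Let $U$ be uniform on the sphere of radius $\sqrt m$ in $\R^m$, and let $Z\sim\mathrm N(0,\Id)$ be independent of $U$. The density of $U+Z$ is at most three times the density of $\mathrm N(0,2\,\Id)$.
\end{lemma}

\begin{proof}
Let $\phi_v$ be the density of $\mathrm N(0,v\,\Id)$. Then
\[
 \frac{\phi_1(y-u)}{\phi_2(y)}=\frac{\phi_{1/2}(u-y/2)}{\phi_1(u)}.
\]
We average over the sphere $\norm u_2^2=m$, on which $\phi_1$ is constant. The left side becomes the ratio to be bounded. The right side becomes the ratio, at the point $m$, of the densities of $\norm{Z'}_2^2$ and $\norm Z_2^2$, where $Z'\sim\mathrm N(y/2,\Id/2)$.

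Now $\norm Z_2^2$ is gamma distributed with shape $m/2$ and scale $2$. The variable $2\norm{Z'}_2^2$ is noncentral chi-squared, so the law of $\norm{Z'}_2^2$ is a Poisson mixture of gamma laws with shapes $m/2+j$, $j\ge0$, and scale $1$. With $g(p,z):=z^pe^{-z}/\Gamma(p)$, the ratio is therefore at most
\[
 \max_{j\ge0}\ g(m/2+j,m)\big/g(m/2,m/2).
\]
Since $g(p+1,m)/g(p,m)=m/p$, the maximum is attained at a shape $p\le m+\frac12$. Stirling's bounds give
\[
 g(p,m)\le g(p,p)\le\sqrt{p/(2\pi)},\qquad g(m/2,m/2)\ge e^{-1/(6m)}\sqrt{m/(4\pi)}.
\]
Hence the ratio is at most $\sqrt{2+1/m}\,e^{1/(6m)}<3$.
\end{proof}

We can now prove the comparison principle.

\begin{theorem}\label{thm:main}
Let $b$ and $F$ be as in \eqref{eq:ref}. The following bounds hold in every dimension $d$, with the convention $1/0=\infty$. All measures are finite.
\begin{itemize}
\item[(i)] \emph{Gaussian mixtures.} If $a(x,y)=\int e^{-(x-y)^TM(x-y)}\alpha(\mathrm dM)$ for a measure $\alpha$ on the SPSD $d\times d$ matrices, then
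\[
 \Lambda(a,b)\le\int\frac{\alpha(\mathrm dM)}{F(\norm M_2)} .
\]
\item[(ii)] \emph{Isotropic kernels and their anisotropic versions.} If $a(x,y)=\int\cos(\omega^TT(x-y))\,\varrho(\mathrm d\omega)$ for an orthogonally invariant measure $\varrho$ on $\R^m$ and $T\in\R^{m\times d}$ with $\norm T_2\le1$, then
\[
 \Lambda(a,b)\le3\int\frac{\varrho(\mathrm d\omega)}{F(\norm\omega_2^2/m)} .
\]
\item[(iii)] \emph{Stationary kernels.} If $a(x,y)=\int\cos(\omega^T(x-y))\,\varrho(\mathrm d\omega)$ for any measure $\varrho$ on $\R^d$, then
\[
 \Lambda(a,b)\le3\int\frac{\varrho(\mathrm d\omega)}{F(\norm\omega_2^2)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix the points. Lemma~\ref{lem:mix}, applied to the restriction of $\beta$ to $[s,\infty)$, gives the implication
\begin{equation}\label{eq:tail}
 \Lambda(A,G_t)\le1\ \text{ for all }t\ge s\quad\Longrightarrow\quad\Lambda(A,B)\le1/F(s).
\end{equation}

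(i) By \eqref{eq:sub}, it suffices to treat a single $M$. For $t\ge\norm M_2$, the Gaussian kernel
\[
 \exp\big(-\tfrac12(x-y)^T(t\,\Id-M)(x-y)\big)
\]
defines a correlation matrix $S$ with $A\circ S\circ S=G_t$. The claim follows from Lemma~\ref{lem:key} and \eqref{eq:tail}.

(ii) By \eqref{eq:sub}, we may assume that $\varrho$ is the uniform probability measure on a sphere of radius $\sqrt{ms}$ with $s\geq0$. Let $\chi$ be its characteristic function. The vector $\sqrt s\,(U+Z)$ has the characteristic function $\chi(z)e^{-s\norm z_2^2/2}$. By Lemma~\ref{lem:sphere},
\[
 3e^{-s\norm z_2^2}-\chi(z)e^{-s\norm z_2^2/2}
\]
is the Fourier transform of a nonnegative measure, and so it is a positive semidefinite function. We put $z=T(x-y)$ and multiply by the kernel $\exp(-t\norm{x-y}_2^2+s\norm z_2^2)$, which is positive semidefinite for $t\ge s$. This yields $A\circ S\circ S\preceq3G_t$, where $S$ is the correlation matrix of the Gaussian kernel
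\[
 \exp\big(-\tfrac t2\norm{x-y}_2^2+\tfrac s4\norm{T(x-y)}_2^2\big).
\]
We now apply Lemma~\ref{lem:key} and \eqref{eq:tail} to $A/3$.

(iii) The kernel $\cos(\omega^T(x-y))$ is the case $m=1$ of (ii), with $T=\omega^T/\norm\omega_2$, or $T=0$ if $\omega=0$. It remains to integrate, using \eqref{eq:sub}.
\end{proof}

For a Mat\'ern reference, the constant is controlled by the mean square regularity of the true field.

\begin{corollary}\label{cor:matern}
Let $b$ be the Mat\'ern kernel \eqref{eq:matern}.
\begin{itemize}
\item[(i)] If $\nu\ge1$ and $a$ is a continuous isotropic kernel on $\R^d$ with unit variance and spectral measure $\varrho$, then
\[
 \Lambda(a,b)\le6+6(2\theta^2)^\nu\int|\omega_1|^{2\nu}\varrho(\mathrm d\omega).
\]
\item[(ii)] If $a$ is a possibly anisotropic Mat\'ern kernel with smoothness $\nu'>\nu$ and correlation lengths at least $\theta$, then $\Lambda(a,b)\le2+2(\nu')^\nu\,\Gamma(\nu'-\nu)/\Gamma(\nu')$.
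\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:matern}, $F(s)=\mathbb P(2\theta^2sU_\nu\le1)$. A substitution in the gamma integral gives $\mathbb P(U_\nu\le u)\ge u^\nu\,\mathbb P(U_\nu\le1)$ for $u\le1$. The median of a gamma law lies below its mean \cite{CR}. Hence
\[
 1/F(s)\le2+2(2\theta^2s)^\nu .
\]
Part (i) follows from Theorem~\ref{thm:main}(ii) and Jensen's inequality $(\norm\omega_2^2/d)^\nu\le d^{-1}\sum_j|\omega_j|^{2\nu}$. Part (ii) follows from Theorem~\ref{thm:main}(i) with $M=T^TT/(2\theta^2U_{\nu'})$, since $\E U_{\nu'}^{-\nu}=(\nu')^\nu\Gamma(\nu'-\nu)/\Gamma(\nu')$.
\end{proof}

For integer $\nu$, the integral in (i) is the variance of the $\nu$th derivative of the field in a single direction. The kernel $a$ may oscillate or have compact support. By (ii), the reference with $\nu=2$ and $\theta=0.1$ has $\Lambda\le19$ for all Mat\'ern kernels with smoothness at least $2.5$ and correlation lengths at least $0.1$, in every dimension. This class has $1+d(d+1)/2$ parameters and contains the two-parameter Mat\'ern example of \cite{KLMU}.

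\begin{remark}[Deterministic functions]
Let $f(x)=\int e^{\mathrm i\omega^Tx}\zeta(\mathrm d\omega)$ be real-valued, where $\zeta$ is a complex measure with $c_f:=\int F(\norm\omega_2^2)^{-1/2}|\zeta|(\mathrm d\omega)<\infty$. By the Cauchy--Schwarz inequality, the kernel $f(x)f(y)$ lies, in the L\"owner order, below the stationary kernel with $\varrho(\mathrm d\omega)=c_fF(\norm\omega_2^2)^{1/2}|\zeta|(\mathrm d\omega)$. Theorem~\ref{thm:main}(iii) gives $\Lambda\le3c_f^2$. Thus Theorem~\ref{thm:krig} and Corollary~\ref{cor:reg} apply to the fixed function $f$, which need not belong to the reproducing kernel Hilbert space of $b$.
\end{remark}

\subsection{Comparison within a family}

The integral in Theorem~\ref{thm:main}(i) diverges for two Mat\'ern kernels of equal smoothness. In this case Lemma~\ref{lem:key} applies directly. The factorization that we use is the self-decomposability of Student distributions and its analogue in the smoothness parameter \cite{Halgreen,IK}.

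\begin{theorem}\label{thm:family}
In both of the following cases, every finite point set admits a correlation matrix $S$ with $B=A\circ S\circ S$, and $\Lambda(a,b)=1$.
\begin{itemize}
\item[(i)] $b$ is Gaussian with correlation length $\theta$, and $a$ is a possibly anisotropic Gaussian kernel with correlation lengths at least $\theta$.
\item[(ii)] $b$ and $a$ are isotropic Mat\'ern kernels with parameters $(\theta,\nu)$ and $(\theta',\nu')$, where $\nu'\ge\nu$ and $\theta'/\sqrt{\nu'}\ge\theta/\sqrt\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
A single point shows $\Lambda(a,b)\ge1$. By Lemma~\ref{lem:key}, it remains to find $S$. For (i) this was done in the proof of Theorem~\ref{thm:main}.

For (ii), let $\psi_\nu(z):=-\log\mathcal M_\nu(\sqrt z)$. Grosswald's formula \cite{Grosswald} states that, for $z,\nu>0$,
\[
 \psi_\nu'(z)=\frac{K_{\nu-1}(\sqrt z)}{2\sqrt z\,K_\nu(\sqrt z)}=\int_0^\infty\frac{u_\nu(y)}{z+y}\,\mathrm dy,
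 \qquad
 u_\nu(y):=\frac1{\pi^2y\,\big(J_\nu(\sqrt y)^2+Y_\nu(\sqrt y)^2\big)},
\]
where $J_\nu$ and $Y_\nu$ are the Bessel functions. Nicholson's formula \cite[\S13.73]{Watson},
\[
 J_\nu(z)^2+Y_\nu(z)^2=\frac8{\pi^2}\int_0^\infty K_0(2z\sinh v)\cosh(2\nu v)\,\mathrm dv,
\]
shows that $u_\nu\ge u_{\nu'}$. Put $\kappa:=2\nu/\theta^2\ge\kappa':=2\nu'/\theta'^2$ and $\psi(z):=\psi_\nu(\kappa z)-\psi_{\nu'}(\kappa'z)$. Then $\psi(0)=0$, and $\psi'$ is the Laplace transform of the nonnegative function
\[
 v\mapsto\int_0^\infty\big(u_\nu(y)e^{-vy/\kappa}-u_{\nu'}(y)e^{-vy/\kappa'}\big)\,\mathrm dy .
\]
So $\psi'$ is completely monotone, and hence so is $e^{-\psi/2}$. By Schoenberg's theorem, $\exp(-\psi(\norm{x-y}_2^2)/2)$ is a correlation kernel in every dimension. Its matrix is the required $S$.
\end{proof}

We collect the consequences for shallow Gaussian processes.

\begin{corollary}\label{cor:shallow}
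Fix $n$ distinct points in $\R^d$ and $\underline\theta>0$. Let the matrices $C(\theta)$ belong either to possibly anisotropic Gaussian kernels or to isotropic Mat\'ern kernels of one fixed smoothness, with unit variance and correlation lengths at least $\underline\theta$. Let $B$ belong to the corresponding isotropic kernel with correlation length $\underline\theta$.
\begin{itemize}
\item[(i)] For $1\le r<n/4$ there is a set of $4r$ indices whose frozen approximation satisfies $\dWas(\mu,\widehat\mu)^2\le12\,\tau_r(B)$ for every probability measure $\mu'$, including every point mass.
\item[(ii)] For every index set $I$ and every $\theta$ with $C(\theta)(I,I)$ invertible,
\[
 \trace(C(\theta)-C(\theta)_I)\le\trace(B-B_I).
\]
\end{itemize}
\end{corollary}

\begin{proof}
The matrix $B$ is positive definite. Part (i) combines Theorems~\ref{thm:family} and~\ref{thm:pivots} with Corollary~\ref{cor:was}. Part (ii) is Lemma~\ref{lem:mono}, applied with the correlation matrix $S\circ S$.
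\end{proof}

Suppose that Algorithm~2 of \cite{KLMU} is run on the exact matrices of such a family and that $B$ is among the test matrices. By (ii), $B$ has the largest trace error in every iteration. Up to ties, the algorithm is then ordinary ACA on $B$, and its stopping criterion certifies the whole continuum of parameters.

\section{Sharpness of the bounds}\label{sec:sharp}

We test the bounds on configurations that can be analyzed exactly. The first one concerns Theorem~\ref{thm:krig}.

\begin{example}\label{ex:star}
We observe without noise at the $k$ unit vectors of $\R^k$ and predict at the origin. Let $b(x,y)=q^{\norm{x-y}_2^2}$ with $0<q<1$, and let $a\equiv1$, so that $\Lambda(a,b)=1$. Then $B(I,I)=(1-q^2)\Id+q^2\one\one^T$ and $B(I,J)=q\one$. The reported variance and the true error are
\[
 R=\frac{1-q^2}{1-q^2+kq^2}\qquad\text{and}\qquad\Big(1-\frac{kq}{1-q^2+kq^2}\Big)^2 .
\]
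For $q=k^{-1/4}$ and $k\to\infty$, we have $R\sim k^{-1/2}$. The true error and its bound $(1+\sqrt k)^2R$ are both asymptotic to $k^{1/2}$. Thus \eqref{eq:krig-intro} is asymptotically attained, and the trace of $R$ alone does not control the error.
\end{example}

We turn to Theorem~\ref{thm:main}(i). Let $a$ and $b$ be isotropic Gaussian mixtures with mixing measures $\alpha,\beta$ and tails $F_a,F_b$. Let $\Lambda_\infty(a,b)$ be the supremum of $\Lambda(a,b)$ over all dimensions.

\begin{theorem}\label{thm:twosided}
With the convention $0/0=0$,
\[
 \sup_{s\ge0}\frac{F_a(s)}{F_b(s)}\le\Lambda_\infty(a,b)\le\int\frac{\alpha(\mathrm ds)}{F_b(s)} .
\]
The two sides agree if $a$ is a Gaussian kernel. If both kernels have unit variance and $F_a\le cF_b^{1+\varepsilon}$ with $\varepsilon>0$, then $\Lambda_\infty(a,b)\le c(1+1/\varepsilon)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(i). For the lower bound, assume that $\Lambda_\infty$ is finite. Consider the $n=N^p$ points $\sqrt{\rho/2}\,(e_{i_1},\dots,e_{i_p})\in\R^{Np}$, where the $e_i$ are the unit vectors of $\R^N$. On these points
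\[
 G_t=\big((1-e^{-\rho t})\Id+e^{-\rho t}\one\one^T\big)^{\otimes p}.
\]
These matrices commute. On the space $(\one^\perp)^{\otimes p}$ they have the eigenvalue $h(t):=(1-e^{-\rho t})^p$. Inequality \eqref{eq:main} with $D=\lambda\Id$ gives
\[
 (N-1)^p\,\frac{\int h\,\mathrm d\alpha}{\lambda+\int h\,\mathrm d\beta}\le\Lambda_\infty N^p .
\]
Letting $N\to\infty$ and $\lambda\to0$, we obtain $\int h\,\mathrm d\alpha\le\Lambda_\infty\int h\,\mathrm d\beta$.

Now let $s>0$ be an atom of neither measure, and take $\rho=(\log p)/s$. As $p\to\infty$, $h(t)$ tends to $0$ for $t<s$ and to $1$ for $t>s$. Hence $F_a(s)\le\Lambda_\infty F_b(s)$. This extends to all $s>0$ by left continuity. For $s=0$ it follows by taking a single point.

If $\alpha$ is a unit mass at $s_0$, both sides equal $1/F_b(s_0)$. For the last claim, note that the set $\{s:1/F_b(s)>u\}$ is a union of half-lines $[s,\infty)$, so its $\alpha$-measure is at most $c\min\{1,u^{-1-\varepsilon}\}$. We integrate this bound over $u>0$.
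\end{proof}

The gap between the supremum and the integral is not an artifact of the proof. The integral can be attained, with an arbitrarily large value, while the supremum stays at most one.

\begin{theorem}\label{thm:gap}
For every $m\in\mathbb N$ and $m'<m$ there are isotropic Gaussian mixtures $a,b$ with
\[
 F_a\le F_b,\qquad\int\frac{\alpha(\mathrm ds)}{F_b(s)}\le m,\qquad\Lambda_\infty(a,b)>m' .
\]
\end{theorem}

\begin{proof}
\emph{Point sets from random walks.} Given rates $c_x\ge0$ for $x\in\mathbb Z_2^N\setminus\{0\}$, let $p_t$ be the law at time $t$ of the walk that starts at $0$ and adds $x$ at rate $c_x$. For $\xi\in\mathbb Z_2^N$, define the point $z_\xi:=(\sqrt{c_x/2}\,(-1)^{\xi\cdot x})_x$. Then
\[
 e^{-t\norm{z_\xi-z_{\xi'}}_2^2}=\sum_xp_t(x)(-1)^{(\xi+\xi')\cdot x}.
\]
On these points, all $G_t$ are diagonal in the Walsh basis, with eigenvalues $g_t(x):=2^Np_t(x)$.

\emph{One block.} Fix $\varepsilon\in(0,1)$. We first give rate one to the unit vectors and rate zero to all other $x$. With the Hamming weight $|x|$,
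\[
 g_t(x)=(1+e^{-2t})^{N-|x|}(1-e^{-2t})^{|x|}\le\exp\big(e^{-2t}(N-2|x|)\big).
\]
Let $h:=\log N$. Define $s_0<t_0$ by $e^{-2s_0}=2h/\sqrt N$ and $e^{-2t_0}=1/(h^2\sqrt N)$, and set
\[
 \Omega:=\{x:h\sqrt N\le N-2|x|\le3h\sqrt N\},\qquad\Omega':=\{x\notin\Omega:|x|\ge2\}.
\]
Chebyshev's inequality gives $p_{s_0}(\Omega)\ge1-h^{-2}$ and $|\Omega|\le h^{-2}2^N$. Moreover, $g_{t_0}\le e^{3/h}$ on $\Omega$, and $s_0/t_0\to1$ as $N\to\infty$. We fix $N$ so large that $|x|\ge2$ on $\Omega$ and
\begin{equation}\label{eq:blockprops}
 \frac{s_0}{t_0}>1-\varepsilon,\qquad\frac{|\Omega'|}{2^N}>1-\varepsilon,\qquad
 p_{s_0}(\Omega)>1-\varepsilon,\qquad\max_\Omega g_{t_0}<1+\varepsilon .
\end{equation}
Next we give all $x\in\Omega'$ the same positive rate, so small that \eqref{eq:blockprops} remains true. For this walk, $g_t\to1$ as $t\to\infty$. As $t\to0$, we have $g_t\sim ct$ on $\Omega'$ with one constant $c>0$. On $\Omega$ we have $g_t=\mathcal O(t^2)$, since $\Omega$ cannot be reached in one jump.

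\emph{The product.} We take the Cartesian product of $m$ copies of this point set, the $l$th scaled by $\delta^{l/2}$. It has $n=2^{Nm}$ points, and $G_t$ has the eigenvalues $\prod_lg_{t\delta^l}(x_l)$, which are positive for $t>0$. With $\gamma:=\varepsilon2^{-N}/m$, define
\[
 w_j:=\gamma^j\prod_{l=j+1}^m(ct_0\delta^{l-j})^{-1}\qquad(j=1,\dots,m).
\]
Let $\alpha$ have mass $w_j$ at $s_0\delta^{-j}$, and let $\beta$ have mass $w_j$ at $t_0\delta^{-j}$. Then $F_a\le F_b$, and each of the $m$ atoms of $\alpha$ contributes at most one to the integral.

Fix $j$, and consider an eigenvector with $x_j\in\Omega$ and $x_l\in\Omega'$ for $l\ne j$. These sets of eigenvectors are disjoint for different $j$. As $\delta\to0$, the contribution of the $i$th atom to the eigenvalue of $B$ tends to $\gamma^ig_{t_0}(x_i)$ for $i\ge j$. It tends to zero for $i<j$, because $g_t(x_j)=\mathcal O(t^2)$. Since $g_{t_0}\le2^N$, the limit of this eigenvalue is at most $\gamma^j(1+2\varepsilon)$. The contribution of the $j$th atom to the eigenvalue of $A$ tends to $\gamma^j(s_0/t_0)^{m-j}g_{s_0}(x_j)$. Summing the ratios and using \eqref{eq:blockprops}, we find
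\[
 \liminf_{\delta\to0}\frac{\trace(B^{-1}A)}n\ge m\,\frac{(1-\varepsilon)^{2m-1}}{1+2\varepsilon}.
\]
By \eqref{eq:main} with $D=0$, we have $\Lambda_\infty(a,b)\ge\trace(B^{-1}A)/n$. The claim follows by taking first $\varepsilon$ and then $\delta$ small enough.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have proved a trace inequality that compares a stationary covariance kernel with a Gaussian mixture on arbitrary point sets in arbitrary dimension. When its explicit constant is finite, it turns quantities computed from the reference kernel alone into error bounds for kriging, regression, KL truncation and sampling under the true covariance. For shallow Gaussian processes with Gaussian kernels, or isotropic Mat\'ern kernels of fixed smoothness, one factorization at the shortest correlation length serves all parameters.

The results have three limits. They compare the true error with the error reported by the reference, so they give worst-case optimality over a family and not optimality at each parameter. They require a design that does not depend on the observed values. Finally, we have run no numerical experiments, and so we do not know how conservative the constants are in typical applications.

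Two questions seem particularly natural. Anisotropic Mat\'ern kernels are covered by Corollary~\ref{cor:matern} only if the reference is slightly rougher, and we do not know whether a dimension-free bound holds at equal smoothness. It would also be useful to have a version of Theorem~\ref{thm:krig} for adaptively chosen points, as they occur in Bayesian optimization.

\end{document}
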